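# Limits of global convergence for the nonsmooth Newton method on spheres

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Newton's method locates a regular zero quickly once an iterate is close to it. It is much harder to tell which starting points lead there, and after how many steps. For semismooth equations, Qi and Sun [13] proved a local convergence theorem and a Newton–Kantorovich theorem. Lageman, Helmke and Manton [10] formulated both for the Riemannian iteration

$$x^{t+1}=\exp_{x^t}\big(-A_t^{-1}X(x^t)\big),\qquad A_t\in\nabla X(x^t),$$

and de Oliveira and Ferreira [12] gave a detailed local and semilocal theory. The examples in [10] are projections of piecewise linear fields to the sphere, among them component-wise minima of $k$ linear maps. That paper closes with observations on the size of the regions of attraction and on how late they may be reached.

For piecewise affine equations in Euclidean space, the iteration can cycle [3] or need exponentially many steps [6]. Still, its behaviour is described by a finite graph, and convergence is decidable (see Section 2). Newton basins of polynomials can be undecidable for machines over the reals [5], but this does not imply undecidability for rational inputs. Noncomputable basins [7] and undecidable global convergence [4] are known for maps and flows that are not required to be Newton iterations.

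We show that the examples of [10] already rule out a complete effective convergence theory. The Kantorovich theorem [10, Theorem 6] assumes that a number $C_1(C_2+C_3)$ is less than $1$. For every $\varepsilon>0$ we construct rational piecewise linear fields on $S^6$ for which this number is at most $1+\varepsilon$ on an invariant ball. On that ball the fields are strongly monotone and have exactly one zero. Within this class we prove the following.

- Convergence from almost every point of the ball is $\Pi^0_2$-hard. Hence every algorithmically verifiable sufficient condition for it misses some convergent field.
- For one fixed field, convergence from a rational starting point is undecidable, and the volume of the region of attraction in the ball is not computable.
- For every computable, nondecreasing, unbounded $f$, some field gives convergence almost everywhere in the ball, although the mean of $f(\text{number of steps})$ is infinite.

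Section 5 treats the component-wise minimum algorithm, with no Kantorovich condition. For two fixed integer matrices and a fixed tie-breaking rule, convergence is undecidable. For a single symmetric matrix with at least four distinct eigenvalues, an open set of starting points converges to points that are not zeros. All results concern exact arithmetic.

Simulating machines by piecewise linear maps is a standard idea [8], and the use of mortality for global questions comes from [4]. The work here is to make Newton steps perform the simulation. Their coefficients involve transcendental functions, the data must be rational, and the Kantorovich bound leaves only an arbitrarily small margin.

## 2 Newton steps for piecewise linear vector fields

A map $Y\colon\mathbb R^n\to\mathbb R^n$ is **piecewise linear** if it is continuous and is linear on each of finitely many polyhedral cones covering $\mathbb R^n$. It is **rational** if the cones and matrices are. Every $B$ in Clarke's generalized Jacobian $DY(x)$ satisfies $Bx=Y(x)$.

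For $x\in S^{n-1}$ put $P_x=I-xx^\top$, $X(x)=P_xY(x)$ and $\rho=x^\top Y(x)$. The field $X$ is piecewise smooth, hence semismooth. By [10, Section 4], $\nabla X(x)$ consists of the maps $P_x(B-\rho I)$ on $T_xS^{n-1}$ with $B\in DY(x)$. A Newton step is therefore

$$P_x(B-\rho I)v=-X(x),\quad v\perp x,\qquad x^+=\cos\|v\|\,x+\frac{\sin\|v\|}{\|v\|}\,v. \tag{1}$$

The **region of attraction** $\mathcal A$ of a zero $x^*$ is the set of points from which every such iteration is well defined and converges to $x^*$.

**Lemma 1.** *Write $x=(y,u)\in\mathbb R^2\times\mathbb R^{n-2}$, and let the last $n-2$ rows of $B$ be $(0\ \ M)$. Assume that the step (1) is well defined and that $M-\rho I$ is invertible. Then $u^+=m(M)u$, where*

$$m(\lambda)=\cos\|v\|-\frac{\sin\|v\|}{\|v\|}+\frac{\sin\|v\|}{\|v\|}\,\frac{x^\top Bv}{\lambda-\rho}. \tag{2}$$

*On the circle $u=0$, put $p=(\cos\vartheta,\sin\vartheta,0)$, $e=dp/d\vartheta$ and $f(\vartheta)=e^\top Bp$. There the step is $\vartheta\mapsto\vartheta-f/f'$. Its derivative is $ff''/f'^2$, and $f''=-2(p^\top Be+e^\top Bp)$.*

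*Proof.* The linear equation in (1) says that $(B-\rho I)(x+v)=\mu x$ for some $\mu$. Multiplying by $x^\top$ gives $\mu=x^\top Bv$. The lower block of $x+v$ is thus $\mu(M-\rho I)^{-1}u$, which gives (2). The rest follows from $f'=e^\top Be-p^\top Bp$. □

Let $X'(x;v)$ denote the covariant directional derivative, and let $\tau$ denote parallel transport back to $x$ along $t\mapsto\exp_x(tv)$.

**Definition 2.** *Let $\mathcal B$ be a closed ball of radius less than $\pi/2$. The field $X$ is **$\alpha$-admissible** on $\mathcal B$ if the geodesic of each Newton step from $\mathcal B$ stays in $\mathcal B$, and there are constants with $C_1(C_2+C_3)\le\alpha$ such that*

$$\|A^{-1}\|\le C_1,\qquad \|Av-X'(x;v)\|\le C_2\|v\|,$$
$$\|\tau X(\exp_xv)-X(x)-X'(x;v)\|\le C_3\|v\|$$

*for all $x\in\mathcal B$, all $A\in\nabla X(x)$ and all $v$ whose geodesic stays in $\mathcal B$.*

These are the estimates of [10, Theorem 6], with invariance of the ball in place of the condition on its radius. They show that each step is at most $\alpha$ times as long as the previous one. They also give $\|v\|\le\alpha\|v\|$ if $v$ joins two zeros. So for $\alpha<1$ every iteration in $\mathcal B$ converges geometrically to the only zero.

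For comparison, consider a continuous piecewise affine map on a finite rational polyhedral subdivision of Euclidean space, with a regular zero $x^*$. The Newton successors of $x$ are the points $-A^{-1}b$, where $(A,b)$ is a convex combination of the pieces at $x$. They depend only on the relatively open face containing $x$. Quantifier elimination computes the resulting graph on faces, and finds the faces that admit a singular $A$. Faces whose closure contains $x^*$ lead to $x^*$ in one step, and the other faces have positive distance from it. Hence $\mathcal A$ is a computable union of faces, on which the number of steps is bounded by the number of faces.

## 3 Counter machines and piecewise linear maps

A **machine** has states $0,\dots,Q-1$, with $Q\ge2$, and two counters with values in $\{0,1,2,\dots\}$. A configuration $c=(q,c_1,c_2)$ has the **label** $\omega=b_1+2b_2+4q$, where $b_i=1$ if $c_i=0$ and $b_i=0$ otherwise. The label determines the next state $q'$ and changes at most one counter by $\pm1$. A zero counter is never decremented.

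Some states are **halting**. They lead only to halting states and change no counter. A machine is **mortal** if it reaches a halting state from every configuration. We use two known facts.

- Some machine has an undecidable set of configurations from which it halts [11].
- Mortality of two-counter machines is $\Pi^0_2$-complete [9, 2]. Its undecidability is proved in [4].

On $\mathbb R^5$ we use coordinates $u=(u_0,\dots,u_4)$. We write $|\cdot|$ for the maximum norm and its operator norm. With $\hat\omega=(1,b_1,b_2,q,0)$, define the disjoint open cones

$$K_\omega=\{u:\ |u-u_0\hat\omega|<u_0/20\},\qquad K=\bigcup_\omega K_\omega .$$

Define $K'_\omega$ in the same way with $1/40$. On $K$ we have $u_0\le|u|\le Qu_0$.

Put $h=1/(4Q)$, $h'=h/100$, $\zeta=h'/(1000Q)$ and $\Sigma=\{0,h',h,3\}$. Let

$$T_\omega u=(\lambda_0u_0,\ \lambda_1u_1,\ \lambda_2u_2,\ q'\lambda_0u_0,\ 0),$$

with the following values.

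| Instruction | $\lambda_0,\lambda_1,\lambda_2$ |
|---|---|
| increment counter $i$ | $\lambda_i=h'$, the others $h$ |
| decrement counter $i$ | $\lambda_i=h$, the others $h'$ |
| no change, state not halting | all $h$ |
| halting state | all $3$ |

The matrix $T_\omega$ is diagonalizable over $\mathbb Q$. For $\phi\colon\Sigma\to\mathbb R$, the vector $u'=\phi(T_\omega)u$ is given by

$$u_i'=\phi(\lambda_i)u_i\quad(i=0,1,2),\qquad u_3'-q'u_0'=\phi(0)(u_3-q'u_0) \tag{3}$$

and $u_4'=\phi(0)u_4$.

Call $\phi$ **accurate** if $|\phi(\lambda)-\lambda|\le\zeta$ on $\Sigma$. Then $\kappa(\phi)=\phi(h')/\phi(h)$ lies in $(0,1/50)$, and for $u\in K_\omega$ we obtain

$$|u_3'-q'u_0'|<\frac{u_0'}{100},\qquad
\begin{cases}0<u_0'\le u_0/(2Q)&\text{if $q$ is not halting,}\\ 2u_0\le u_0'\le4u_0&\text{if $q$ is halting.}\end{cases} \tag{4}$$

Likewise $|u_4'|<u_0'/100$.

An increment multiplies $u_i/u_0$ by $\kappa(\phi)$, and a decrement divides it by the same number. Thus the two cancel exactly for every accurate $\phi$. This is what allows rational data.

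**Definition 3.** *Fix $\kappa\in(0,1/50)$. A vector $u$ **codes** $(q,c_1,c_2)$ with tolerance $\xi$ if $u_0,u_1,u_2>0$, both $|u_3-qu_0|$ and $|u_4|$ are less than $u_0/100$, and*

$$|\log(u_i/u_0)-c_i\log\kappa|<\xi\qquad(i=1,2).$$

If $\xi\le1/50$, such a vector lies in $K'_\omega$, where $\omega$ is the label of the configuration. We write $\operatorname{err}(\phi)=|\log(\kappa(\phi)/\kappa)|$.

**Lemma 4.** *Let $\phi$ and all $\phi_t$ be accurate.*

*(a) If $u$ codes $c$ with tolerance $\xi\le1/50$, then $\phi(T_\omega)u$ codes the next configuration with tolerance $\xi+\operatorname{err}(\phi)$. If no counter changes, the tolerance remains $\xi$.*

*(b) Let $u^t\in K_{\omega_t}$ for all $t\ge0$, with consecutive terms related by (3) for $\phi_t$. If $u_1^0u_2^0\ne0$ and $\sum_t\operatorname{err}(\phi_t)\le1/100$, then $(\omega_t)$ is the sequence of labels of a run.*

*Proof.* Part (a) follows from (3) and (4).

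In (b), the states follow the program by (4). Fix $i\in\{1,2\}$ and put $w_t=|u_i^t|/u_0^t$. Let $n_t$ be the total change of counter $i$ prescribed by $\omega_0,\dots,\omega_{t-1}$. For all $s,t$,

$$|\log(w_t/w_s)-(n_t-n_s)\log\kappa|\le1/100 .$$

Moreover $|w_t-1|<1/20$ when $b_i=1$, and $w_t<1/20$ when $b_i=0$.

Suppose $b_i=1$ at some time $s$. Then $n_t-n_s$ is nonnegative and vanishes exactly when $b_i=1$. We take it as the value of the counter.

If $b_i$ is always $0$, then $w_0>0$ and $w_t<1$ show that $n_t$ is bounded below. We take $n_t$ plus a constant that keeps it positive. □

**Lemma 5.** *Given rational $5\times5$ matrices $M_\omega$, one can compute rational matrices $W$ and $H$, with $W$ surjective, such that $W\min(0,Hu)=M_\omega u$ on each $K_\omega$. No component of $Hu$ vanishes on $K$.*

*Proof.* Let $\ell_\omega(u)=u_1+2u_2+4u_3-(\omega-\frac12)u_0$. On $K_{\omega'}$ we have $|\ell_\omega|>3u_0/20$, and $\ell_\omega>0$ exactly when $\omega\le\omega'$. Put $M_{-1}=0$ and $\mathbf 1=(1,\dots,1)$. For a large integer $R$, the sum

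$$\sum_\omega\Big[\big((M_\omega-M_{\omega-1})u+R\ell_\omega(u)\mathbf 1\big)_+-\big(R\ell_\omega(u)\mathbf 1\big)_+\Big]$$

telescopes to $M_{\omega'}u$ on $K_{\omega'}$, and none of its arguments vanishes there. Finally, use $s_+=-\min(0,-s)$. The blocks of $W$ are $\pm I$. □

To treat almost every starting point, we must also control vectors that code nothing.

**Lemma 6.** *One can compute a rational piecewise linear map $G\colon\mathbb R^5\to\mathbb R^5$ and a Lipschitz constant $L\ge3$ for it, such that $G(u)=T_\omega u$ on $K'_\omega$ and the following holds. Let $\phi_t$ be rational functions with*

$$|\phi_t(M)-M|\le\zeta\qquad\text{whenever }|M|\le L. \tag{5}$$

*Suppose that $u^{t+1}=\phi_t(M_t)u^t$, with $M_t\in DG(u^t)$ and $u^0\ne0$, is a bounded sequence. Then each $u^t$ lies in a cone $K_{\omega_t}$ whose state is not halting, consecutive terms satisfy (3), and $|u^{t+1}|\le|u^t|/2$.*

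*Proof.* Let $F$ be the map of Lemma 5 for the matrices $T_\omega$, and let $|F(u)|\le L_0|u|$. The function

$$\nu(u)=\min_\omega\big(|u-u_0\hat\omega|-u_0/40\big)_+$$

vanishes on every $K'_\omega$ and is positive outside $K\cup\{0\}$. By compactness there is an integer $\Lambda$ with $\Lambda\nu(u)\ge(2L_0+4)|u|$ outside $K$. Linear programming finds one. Put $G=F+(0,0,0,0,\Lambda\nu)$.

Let $0\ne u^t\notin K$. Since $M_tu^t=G(u^t)$, condition (5) gives

$$u_4^{t+1}\ge(L_0+3)|u^t|,\qquad |u_0^{t+1}|\le(L_0+1)|u^t|.$$

So $u^{t+1}\notin K$, and the norm at least triples. A bounded sequence therefore stays in $K$.

On $K_\omega$, the first four rows of $M_t$ are those of $T_\omega$, and they do not involve $u_4$. This gives (3). Each $\phi_t$ is accurate by (5), so (4) applies. A halting state would persist and make $u_0$ unbounded. Hence none occurs, and $|u^{t+1}|\le Qu_0^{t+1}\le|u^t|/2$. □

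## 4 The nonsmooth Newton iteration beyond the Kantorovich bound

**Theorem 7.** *Let $\varepsilon>0$. There are closed balls $\mathcal B_0\subset\mathcal B$ in $S^6$ with a common centre $x^*$, and an algorithm that assigns to each machine a rational piecewise linear map $Y$, with the following properties.*

*(i) The field $X$ is $(1+\varepsilon)$-admissible on $\mathcal B$. All its generalized covariant derivatives on $\mathcal B$ satisfy $\|A\|\le4$ and $\langle Av,v\rangle\ge\|v\|^2/2$. Its only zero in $\mathcal B$ is $x^*$, and $\mathcal B_0\subset\mathcal A$.*

*(ii) From each configuration $c$ one can compute an open ball $V_c\subset\mathcal B$ with rational centre and radius. If the machine does not halt from $c$, then $V_c\cap\mathcal A=\emptyset$. If it halts after $T$ steps, then $V_c\subset\mathcal A$, but no iteration from $V_c$ reaches $\mathcal B_0$ within $2T$ steps.*

*(iii) The set $\mathcal B\setminus\mathcal A$ has measure zero if and only if the machine is mortal.*

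*Proof.* We create a Newton cycle of length two on an invariant circle and run the machine in the five normal directions.

**Step 1: the field.** Fix a large integer $N$, depending only on $\varepsilon$. Choose $0<\theta<N^{-3}$ with rational sine and cosine. Write $x=(y_1,y_2,u)$ and $x^*=(1,0,0)$. Let $\mathcal B$ have radius $N\theta$ and $\mathcal B_0$ radius $\theta/2$. Put

$$p_\pm=(\cos\theta,\pm\sin\theta,0),\qquad e_\pm=(\mp\sin\theta,\cos\theta,0),\qquad s_\pm=e_\pm^\top x .$$

Take $G$ and $L$ from Lemma 6. Choose a rational $\eta>0$ with $\eta L\le N^{-2}$ and $\eta L^2\le\zeta/2$. Set

$$\sigma=\frac{\sin2\theta}{2\theta},\qquad a=\cos2\theta-\sigma<0,\qquad j=-\frac{\sin^22\theta}{a}=3+O(\theta^2).$$

Define **nominal values** of four parameters $\gamma,d,\beta_+,\beta_-$ by

$$\gamma=2\cos2\theta-\sigma,\qquad d=2\sin^2\theta+j,\qquad \beta_+=-2\sin2\theta,$$
$$a+\frac{\sin2\theta\,(\beta_--\sin2\theta)}{j}=\frac{j}{a\eta}. \tag{6}$$

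Then $\gamma=1+O(\theta^2)$, $\beta_-<0$, and $\beta_+$ is rational. Last, choose a sufficiently small rational $\delta>0$, and replace $\gamma,d,\beta_-$ by rationals within $\delta^2$ of their nominal values.

For $w\ge0$ let $[s]_w=\max(-w,\min(s,w))$, applied component-wise to vectors. Define

$$\chi_\pm(x)=\frac1N\sum_{i=1}^N[s_\pm]_{w_i},\qquad w_i=\frac1N\big(i\delta\,p_\pm^\top x-|u|-|s_\pm|\big)_+,$$

$$Y(x)=\Big(0,\ 2y_2,\ du+\eta\,[G(u)]_{(2y_2-y_1\sin\theta)_+}\Big)+\sum_\pm\chi_\pm(x)\,(\beta_\pm p_\pm-\gamma e_\pm).$$

This map is rational and piecewise linear. The conditions imposed on $\delta$ below involve only bounds for explicit elementary functions and their derivatives on compact sets. A suitable $\delta$ can therefore be computed from the machine.

On the sphere, $\chi_\pm$ vanishes outside the set

$$U_\pm=\{|s_\pm|+|u|\le N\delta\,p_\pm^\top x\},$$

which lies within $O(N\delta)$ of $p_\pm$. Put $U=U_+\cup U_-$. The $i$th term $[s_\pm]_{w_i}$ equals $s_\pm$ on

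$$U_\pm^i=\{(N+1)|s_\pm|+|u|<i\delta\,p_\pm^\top x\}.$$

Outside the closure of this set, its generalized gradients have norm at most $2/N$.

The boundaries of the sets $U_\pm^i$ are disjoint. Let $\iota(x)\in\{0,\dots,N\}$ be the number of these sets that contain $x$. For $x\in U_\pm$, every generalized gradient $g$ of $\chi_\pm$ then satisfies

$$\Big\|g-\frac{\iota(x)}Ne_\pm\Big\|\le\frac3N,\qquad g^\top e_\pm\le1,\qquad g^\top e_\pm\le1-\frac1{2N}\ \text{ if }x\notin\overline{U^1_\pm}. \tag{7}$$

**Step 2: admissibility.** In this step the implied constants are absolute. We take $\delta$ so small that $U_\pm$ lies within $\theta/N$ of $p_\pm$ and $|\beta_\pm|N\delta\le N^{-2}$.

On $U_\pm$ we have $P_xp_\pm=O(N\delta)$ and $|\chi_\pm|\le\delta$. So the terms containing $\beta_\pm$ contribute $O(N^{-2})$ to $\nabla X$. For $x\in\mathcal B$ and $A\in\nabla X(x)$, formula (7) now gives

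$$AP_x=\operatorname{diag}\big(0,\ 2-\iota(x)/N,\ 3I_5\big)+O(1/N). \tag{8}$$

Outside $U$ the error is $O(N^{-2})$.

Unit tangent vectors over $\mathcal B$ have first coordinate $O(N^{-2})$. Thus (8) gives $C_1=1+O(1/N)$ and the bounds on $A$ in (i). Since $X'(x;v)=A'v$ for some $A'\in\nabla X(x)$, it also gives $C_2=O(1/N)$.

Parallel transport along a geodesic in $\mathcal B$ changes unit vectors by $O(N^{-2})$. Any two of the diagonal matrices in (8) differ by at most $1$ in norm. Integrating along the geodesic gives $C_3=1+O(1/N)$. Hence $C_1(C_2+C_3)\le1+\varepsilon$ for large $N$.

For $x\in\mathcal B\setminus U$ we have

$$X(x)=\operatorname{diag}(0,2,3I_5)(x-x^*)+O(N^{-2}\|x-x^*\|).$$

It follows that $v=x^*-x+O(N^{-2}\|x-x^*\|)$, and so

$$\operatorname{dist}(x^+,x^*)\le\frac{\operatorname{dist}(x,x^*)}{2N}\le\frac\theta2 .$$

On $U$ the field does not vanish, and steps have length at most $4\theta$. All Newton geodesics therefore stay in the convex ball $\mathcal B$. Since $\mathcal B_0\cap U=\emptyset$, this proves (i). It also shows that *an iteration in $\mathcal B$ either stays in $U$ at all times or converges to $x^*$.*

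**Step 3: steps within $U$.** From now on, implied constants may depend on everything chosen before $\delta$. For $x\in U_\pm$, each $B\in DY(x)$ has the form

$$B=\operatorname{diag}(0,2,dI+\eta M)+(\beta_\pm p_\pm-\gamma e_\pm)g^\top. \tag{9}$$

Here $g$ is as in (7), $M\in DG(u)$ on $U_+$, and $M=0$ on $U_-$. We have $\rho=2\sin^2\theta+O(\delta)$ and

$$X(x)=\pm\sin2\theta\,e_\pm+O(\delta),\qquad P_x(B-\rho I)e_\pm=(2\cos2\theta-\gamma g^\top e_\pm)e_\pm+O(\delta).$$

Since $A^{-1}$ is bounded,

$$v=\mp\frac{\sin2\theta}{\sigma+\gamma(1-g^\top e_\pm)}\,e_\pm+O(\delta).$$

The fraction lies in $[\theta/2,2\theta]$.

Suppose that $x^+\in U$. Then $x^+\in U_\mp$ and the fraction is $2\theta+O(\delta)$. Hence $g^\top e_\pm=1+O(\delta)$, and (7) forces $x\in\overline{U^1_\pm}$. Moreover,

$$x^\top Bv=\mp2\theta(\beta_\pm\pm\sin2\theta)+O(\delta).$$

By (2) and (6), the steps from $U_+$ and $U_-$ multiply $u$, respectively, by

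$$a\eta M(jI+\eta M)^{-1}+O(\delta)\qquad\text{and by the scalar}\qquad\frac{j}{a\eta}+O(\delta). \tag{10}$$

These formulas also hold whenever $x\in U^1_\pm$, because then $g=e_\pm$.

Two such steps starting in $U_+$ thus send $u$ to $\phi(M)u$. Here $\phi(\lambda)=m_-(d)\,m_+(d+\eta\lambda)$, where $m_\pm$ are the functions (2) of the two steps. Uniformly for $|M'|\le L$,

$$\phi(M')=M'(I+\eta M'/j)^{-1}+O(\delta).$$

By the choice of $\eta$, the function $\phi$ satisfies (5) for small $\delta$.

**Step 4: summability of the errors.** Let $\Phi(x,M)$ be the composition of the Newton steps of the two linear fields (9) with $g=e_\pm$. We use $(s_+,u)$ as coordinates near $p_+$. Both steps depend smoothly on $x$, on $M$ with $|M|\le L$, and on the parameters, in neighbourhoods independent of $\delta$. They commute with $u\mapsto-u$. On the circle $u=0$, neither the steps nor the functions $m_\pm$ depend on $M$.

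At the nominal values the steps exchange $p_+$ and $p_-$. Lemma 1 gives

$$f''(\theta)=-2(\beta_++2\sin2\theta)=0 .$$

Consider the $s_-$-component of the first step and the $s_+$-component of $\Phi$. By this identity and the symmetry, both vanish at $p_+$ together with their $x$-derivatives. For the actual parameters, they are therefore $O(\delta^2)$ on $\{|s_+|+|u|\le N\delta\}$, with derivatives $O(\delta)$. This has two consequences.

First, the matrix in (10) has norm at most $1/2$, so the first step maps $U_+^1$ into $U_-^1$. Two Newton steps from $x\in U^1_+$ therefore give $\Phi(x,M)$ for some $M\in DG(u)$.

Second, on the circle $\Phi$ is locally a contraction, with a computable fixed point $\bar s=O(\delta^2)$. Let $\kappa$ be the value of $\kappa(\phi)$ at this point, and put $E(x)=|s_+-\bar s|+|u|$. For $x\in U_+^1$,

$$|s_+(\Phi(x,M))-\bar s|\le E(x)/4,\qquad \operatorname{err}(\phi)=O(E(x)).$$

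If the double step at least halves $|u|$, it returns to $U_+^1$ and multiplies $E$ by at most $3/4$. So along any sequence of such double steps starting in $U^1_+$,

$$\sum_t\operatorname{err}(\phi_t)=O(\delta)\le1/100. \tag{11}$$

**Step 5: proof of (ii).** The points of $U_+^1$ whose $u$ codes $c$ with tolerance $1/100$ form a nonempty open set. Since $\kappa$ is computable and rational points are dense in the sphere, we can compute a rational ball $V_c$ inside this set.

Start in $V_c$. We claim that, up to and including the halting time, $x^{2t}$ lies in $U_+^1$ and codes the $t$th configuration with tolerance at most $1/50$. Indeed, at such a point $M=T_\omega$. Lemma 4(a) and (11) show that the next even iterate codes the next configuration. If the current state is not halting, (4) shows that $|u|$ is at least halved, and Step 4 continues the induction.

If the machine never halts, the iteration stays in $U$. If it halts after $T$ steps, then $x^0,\dots,x^{2T}\in U$, and the $u$-component of $x^{2T}$ lies in a halting cone. By Step 3 and Lemma 6, the iteration cannot stay in $U$ forever. It therefore converges to $x^*$.

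**Step 6: proof of (iii).** If the machine is not mortal, some $V_c$ misses $\mathcal A$. Now let it be mortal.

Suppose that an iteration starts in $U_+^1$ with $u_1u_2\ne0$ and stays in $U$. By Step 3 and Lemma 6, its even iterates lie in cones with non-halting states, satisfy (3), and at least halve $|u|$ at each double step. Then (11) and Lemma 4(b) give a run that never halts, a contradiction. Together with Step 3, this shows that $U_+\setminus\mathcal A$ is contained in the null set

$$Z=\partial U_+^1\cup\{u_1u_2=0\}.$$

A point of $U_-\setminus\mathcal A$ either lies in $\partial U_-^1$, or lies in $U^1_-$ and is sent into $Z$ by the smooth second step. At the nominal values, the derivative of that step at $p_-$ is block diagonal, with blocks $ff''/f'^2$ and $\frac{j}{a\eta}I_5$. It is invertible, since $f(-\theta)\neq0$ and $f''(-\theta)=-2(\beta_--2\sin2\theta)\ne0$. For small $\delta$ the step is thus a local diffeomorphism on $U^1_-$, and the preimage of $Z$ is null. □

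For $x\in\mathcal A\cap\mathcal B$, let $t_{\rm in}(x)$ be the least number of steps in which an iteration from $x$ can reach $\mathcal B_0$.

**Corollary 8.** *Fix $\varepsilon>0$ and consider the rational piecewise linear fields that satisfy Theorem 7(i).*

*(a) Deciding whether almost every point of $\mathcal B$ lies in $\mathcal A$ is $\Pi^0_2$-hard. In particular, neither this property nor its negation is semidecidable.*

*(b) For one such field, membership of a rational point of $\mathcal B$ in $\mathcal A$ is undecidable. For the same field, no computable function bounds $t_{\rm in}$ on the rational points of $\mathcal A\cap\mathcal B$, and $\operatorname{vol}(\mathcal A\cap\mathcal B)$ is not a computable real number.*

*(c) For every computable, nondecreasing, unbounded $f\colon\mathbb N\to\mathbb N$, there is such a field with $\operatorname{vol}(\mathcal B\setminus\mathcal A)=0$ and $\int_{\mathcal B}f(t_{\rm in}(x))\,dx=\infty$.*

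*Proof.* Part (a) follows from Theorem 7(iii).

For (b), take a machine with undecidable halting problem. The first two claims follow by considering the centres of the balls $V_c$.

For the third claim, let $Z_t$ be the set of points from which some iteration stays in $U$ up to time $t$. It is the projection of a compact set defined by closed rational semialgebraic conditions and computable equations. Interval arithmetic therefore enumerates the closed rational balls that miss $Z_t$. By compactness, $\mathcal B\setminus\mathcal A=\bigcap_tZ_t$. So $\mathcal A\cap\operatorname{int}\mathcal B$ is the union of a computable sequence of balls.

If its volume were computable, we could find finitely many of these balls that exhaust it up to volume $\frac12\operatorname{vol}V_c$. They cover at least half of $V_c$ if the machine halts from $c$, and none of it otherwise. Approximating the covered volume would decide halting.

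Suppose that (c) fails for some $f$. Let $v_c>0$ be a computable rational lower bound for $\operatorname{vol}V_c$. By Theorem 7, a machine is then mortal if and only if there is an integer $I$ such that, from every $c$, it halts at a time $T$ with $f(T)v_c\le I$. For given $I$ and $c$ this condition is decidable. Mortality would thus belong to $\Sigma^0_2$, contradicting its $\Pi^0_2$-completeness. □

Requiring a small initial residual does not remove these obstructions. On $V_c$, both $C_1\|X(x)\|$ and $\operatorname{dist}(x,x^*)$ are $O(1/N)$ times the radius of $\mathcal B$, and $N$ can be arbitrarily large. We have not treated the borderline case $\alpha=1$, and we do not claim that dimension six is minimal.

## 5 Examples

We now consider the fields $Y(x)=\min(B_1x,\dots,B_kx)$ of [10, Section 4.2]. Each row of the matrix $B$ in (1) is taken from a matrix that attains the minimum in that row.

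### 5.1 The minimum of two linear maps

**Theorem 9.** *There are $n$ and $B_1,B_2\in\mathbb Z^{n\times n}$ such that, with ties resolved in favour of $B_1$, it is undecidable whether the iteration from a rational point of $S^{n-1}$ converges to a zero of $X$.*

*Proof.* Multiplying $Y$ by a positive constant does not change the iteration, so rational matrices suffice.

Take a machine with undecidable halting problem. Split each state into an even and an odd copy. An even copy executes the instruction and passes to the odd copy of the next state. An odd copy passes to its own even copy. We start in even states.

**The cycle.** Let

$$R=\begin{pmatrix}0&-\varpi-1\\ \varpi-1&0\end{pmatrix}.$$

On the circle, this matrix gives $f=\varpi-\cos2\vartheta$ and $\rho=-\sin2\vartheta$. For $\varpi=\pi$, the Newton step exchanges the points $p_\pm$ with angles $\pm\pi/4$ and has derivative zero at both. The functions (2) at these points are

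$$m_\pm(\lambda)=-\frac2\pi\pm\frac{\pi}{\lambda\pm1}.$$

Note that $|m_\pm(21)|<0.8$.

Choose $\psi_\pm\colon\Sigma\to\mathbb Q\setminus\{\mp1\}$ with $|m_\pm(\psi_\pm(\lambda))-\lambda|<\zeta/2$. Put $M_\omega=\psi_+(T_\omega)$ for even states and $M_\omega=\psi_-(T_\omega)$ for odd states. Apply Lemma 5 to the matrices $M_\omega-21I$. With $x=(y,z)$ and $u=Wz$, define

$$B_1x=(Ry,\ 21z),\qquad B_2x=(Ry-\ell(x)w,\ 21z+HWz),$$
$$\ell(x)=y_2-(1+\delta)y_1+u_0,\qquad w=(\Gamma^3,\ \Gamma^3+\Gamma^2).$$

We first choose a large integer $\Gamma$, then a small rational $\delta>0$, and then a rational $\varpi$ within $\delta^2$ of $\pi$.

The first two rows of $B$ come from $B_2$ exactly when $\ell>0$. The lower block is $\tilde M=21I+SHW$, with a diagonal $0$–$1$ matrix $S$. If $u\in K_\omega$, then $S$ is locally constant, so $WSH=M_\omega-21I$. Hence $W\tilde M=M_\omega W$, and each eigenvalue of $\tilde M$ is $21$ or an eigenvalue of $M_\omega$. Lemma 1 gives

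$$u^+=m(M_\omega)u,\qquad z^+=m(21)z+O(|u|). \tag{12}$$

The second formula holds because $m(\tilde M)-m(21)I$ has the right factor $SHW$.

**The exit.** For the moment let $\delta=0$ and $\varpi=\pi$. At the angle $\pi/4+\vartheta'$, the first two rows of $B_2$ give

$$f=\pi+\sin2\vartheta'-\Gamma^2\sin\vartheta'\cos\vartheta'+(2\Gamma^3+\Gamma^2)\sin^2\vartheta'.$$

Put $\vartheta'=s/\Gamma^2$. As $\Gamma\to\infty$, this function tends to $\pi-s$ in $C^2[0,4]$, while $\rho=-2\Gamma s+O(1)$. Let $J$ be the arc $3\le s\le4$, on which $\ell>0$. Fix $\Gamma$ so large that:

- the Newton map of $f$ is a contraction of $J$ into its interior, with fixed point $x^*$;
- it sends $p_+$ to a point $x'\in J$;
- $|\rho|>21+\|H\|\|W\|$ on $J$.

For each of the finitely many $S$, the corresponding Newton map on the sphere is smooth near $J$. These maps agree on $J$. Each fixes the regular zero $x^*$ and has derivative zero there. Hence all iterations from some neighbourhood $V$ of $x'$ converge to $x^*$. For $(\varpi,\delta)$ close to $(\pi,0)$, the common zero moves continuously on the circle, and one neighbourhood $V$ serves for all these parameters.

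**The simulation.** The perturbed cycle has computable angles $\pm\pi/4+O(\delta^2)$. Let $\Delta_t$ be the distance from the polar angle of $y^t$ to the corresponding angle of the cycle.

Suppose that $x^t$ is close to that cycle point, that $\ell(x^t)\le0$, and that $u^t$ lies in a cone of the matching parity. Then the step is well defined. For fixed $S$ it commutes with $z\mapsto-z$. Together with (12), this gives

$$\Delta_{t+1}\le\tfrac12\Delta_t+C\|z^t\|^2,\qquad\|z^{t+1}\|\le0.9\|z^t\|+Cu_0^t, \tag{13}$$

with $C$ independent of $\delta$. Also $u^{t+1}=\phi_t(T_\omega)u^t$, where $\phi_t=m\circ\psi_\pm$ is accurate. Let $\kappa$ be the value of $\kappa(\phi)$ at the cycle point near $p_+$. At even times, $\operatorname{err}(\phi_t)=O(\Delta_t+\|z^t\|)$. At odd times no counter changes.

Given $c$, compute a rational point near $p_+$ with $\Delta_0,\|z^0\|<\delta^2$ such that $Wz^0$ codes $c$ with tolerance $1/100$. Until the machine halts, induction using (4), (13) and Lemma 4(a) shows that:

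- $\Delta_t+\|z^t\|=O(\delta^2\,0.9^t)$;
- $\ell(x^t)<0$;
- $u^t$ codes the run with tolerance at most $1/50$.

If the machine never halts, the iteration approaches the cycle and does not converge.

If it halts, then $u_0$ grows by a factor in $[2,4]$ at each further step with $\ell\le0$. As long as $u_0\le16\delta$, (13) gives $\|z\|=O(\delta)$ and $\Delta_t=O(\delta^2)$. At odd times we then have $\ell<0$. At even times, $\ell\le0$ implies $u_0\le\delta$, so the bound $16\delta$ persists for two more steps.

Since $u_0$ grows, there is an even time with $\ell>0$ and $x^t=p_++O(\delta)$. At $p_+$, the matrix $\tilde M+I$ is invertible and $f'=2-\Gamma^2\ne0$. The next iterate is therefore $x'+O(\delta)\in V$, and the iteration converges to a zero. □

### 5.2 A single symmetric matrix

For $k=1$ and symmetric $B$, the iteration is Smith's Newton method for the Rayleigh quotient [14]. Replacing the exponential map by normalization of $x+v$ gives the Rayleigh quotient iteration, which converges up to sign to an eigenvector from almost every point [1]. We do not know whether convergence is decidable for $k=1$. However, the exponential map almost always destroys convergence from almost every point.

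**Theorem 10.** *Let $B$ be symmetric, with eigenvalues $\lambda_1<\lambda_2<\lambda_3$ among its spectrum such that $2\lambda_2\ne\lambda_1+\lambda_3$. This holds whenever $B$ has at least four distinct eigenvalues. Then, from a nonempty open set of starting points, the iteration (1) converges to points that are not eigenvectors.*

*Moreover, there are $c>0$ and symmetric $n\times n$ matrices for which the fraction of starting points leading to an eigenvector is $O(e^{-cn})$.*

*Proof.* Let $\nu$ be the derivative of $\|v\|$ in the direction $v/\|v\|$. It suffices to find a point where $v$ is smooth, $\|v\|=2\pi l$ for an integer $l\ge1$, and $\nu=-1$. Indeed, near such a point, $\Delta=\|v\|-2\pi l$ satisfies

$$x^+=\exp_x(\Delta\,v/\|v\|),\qquad\Delta(x^+)=(1+\nu)\Delta+O(\Delta^2).$$

From all nearby points, $\Delta$ decays geometrically. The iterates converge to a point with $\|v\|=2\pi l$, where $X\ne0$.

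Put $g_i=x^\top(B-\rho I)^{-i}x$. Where $\rho$ is not an eigenvalue and $g_1\ne0$, the step is smooth and $x+v=(B-\rho I)^{-1}x/g_1$. Thus $\Psi=1+\|v\|^2$ equals $g_2/g_1^2$. Differentiation along $v$ gives $\partial_v\rho=2/g_1$ and $\partial_vg_i=2(i+1)g_{i+1}/g_1-2g_i$. Hence

$$\nu=\frac{\Psi}{\Psi-1}\left[\Big(\frac{3g_1g_3}{g_2^2}-4\Big)\Psi+1\right]. \tag{14}$$

Shifting $B$ or changing its sign does not affect the iteration. So we may assume that $\lambda_2=0$ and $b=1/\lambda_1+1/\lambda_3>0$.

For $s\in[b,6b]$ and small $\eta>0$, take $x$ in the span of the three eigenvectors, with $\rho=-\eta$ and with squared middle coordinate $s\eta$. The functions $g_1$, $\eta g_2$ and $\eta^2g_3$ extend smoothly to $\eta=0$, with values $b+s$, $s$ and $s$. In particular, $1/\Psi$ is $\eta$ times a smooth positive function.

For large $l$, the equation $\Psi=1+4\pi^2l^2$ therefore has a continuous solution $\eta(s)$, which tends to zero uniformly as $l\to\infty$. Along this solution,

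$$\frac{3g_1g_3}{g_2^2}-4\ \longrightarrow\ \frac{3b}{s}-1 .$$

The limit is $2$ at $s=b$ and $-1/2$ at $s=6b$. By (14), for large $l$ the function $\nu$ takes the value $-1$ in between. This proves the first claim.

For the second claim, use the eigenvalues $0,1,3$ with multiplicities $n_1,n_2,n_3$. The iteration stays in the span of the three spectral projections of the starting point. Its behaviour depends only on their squared lengths $(w_1,w_2,w_3)$. By the first claim, it converges to a non-eigenvector whenever $w$ lies in a fixed neighbourhood of some vector $\bar w$ with positive entries.

Choose $n_i=\bar w_in+O(1)$. For a uniformly distributed starting point, $w$ is a normalized triple of independent $\chi^2$ variables with $n_i$ degrees of freedom. By the Chernoff bound, it misses this neighbourhood with probability $O(e^{-cn})$. □
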